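# The Hybrid Transmission Grid Architecture: A Short Proof of Exactness in Nodal Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hotz and Utschick studied hybrid AC/DC grids whose AC branches form a tree. They proved that the second-order cone relaxation of the optimal power flow problem is exact and delivers the locational marginal prices, unless the price profile is pathological. Their proof uses a strictly feasible point, conic strong duality, a rank argument based on complementary slackness, and a matrix completion theorem. This paper replaces that chain by two elementary lemmas. A quadratic penalty shows that the relaxation has no duality gap. Reading the voltage angles off the dual variables shows that this gap dominates a weighted sum of squared relaxation errors. The theorem follows at full strength and, for continuous cost and benefit functions, without its strict feasibility assumption.

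## I. Introduction

In a nodal electricity market, power is traded at a separate price at every bus, ideally the *locational marginal price* (LMP). The LMPs are the multipliers of the power balance in the *optimal power flow* (OPF) problem, provided that this nonconvex problem has no duality gap. An exact convex relaxation can certify this and make the multipliers computable.

Hotz and Utschick [1] obtained such a result for the *hybrid architecture* of [2], in which the AC branches form a spanning tree and all further links are DC. Their main theorem states that the second-order cone (SOC) relaxation is exact, and that its multipliers are LMPs, whenever the optimal dual variables avoid one linear subspace per AC branch. They later carried it over to multi-terminal DC systems [3].

This work gives a shorter route to that theorem. In [1], the bus voltages are constructed last, after the ranks of certain submatrices have been determined. Here they are written down first, with magnitudes from the primal solution and angles from the dual solution. One evaluation of the Lagrangian then shows that they are correct.

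### A. Contributions and Outline

Sections II and III recall the model and the OPF problem. Section IV states the relaxation and reviews the existing proofs. Section V contains the new proof, which consists of Lemmas 1 and 2 and their combination in Theorem 1. That theorem comprises [1, Th. 5 and Cor. 2] together with the pricing conclusion of [1, Th. 4]. Theorem 2 recovers the criterion of positive prices [1, Th. 8] in a slightly stronger form. Section VI concludes the paper.

Only definitions are taken from [1] and [2]. The conjecture in [1] that pathological price profiles are rare in practice is not part of the theorem and is not addressed.

### B. Notation

The imaginary unit is $\mathrm i$, and $z^*$ is the conjugate of $z\in\mathbb C$. A superscript $\star$ marks an optimizer. For a matrix $A$, the entries are $A_{ij}$, the conjugate transpose is $A^{\mathrm H}$, and $A\succeq0$ means that $A$ is Hermitian and positive semidefinite (psd). The standard basis vectors are $e_n$. Dropping an index forms a tuple, as in $g=(g_n)_n$. For sets, $\mathcal G-\mathcal D=\{g-d: g\in\mathcal G,\ d\in\mathcal D\}$, and $\operatorname{int}$ and $\operatorname{ri}$ denote the interior and the relative interior.

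## II. System Model

The model is that of [1], [2]. The grid has buses $\mathcal V=\{1,\dots,N\}$, with $N\ge2$, and AC branches $\mathcal E$ that form a tree on $\mathcal V$, without parallel branches. A branch from bus $i$ to bus $j$ is written $k=(i,j)$. Let $\tilde{\mathbb S}$ be the space of Hermitian $N\times N$ matrices whose off-diagonal entries vanish unless the two buses are joined by an AC branch.

The state consists of the bus voltages $v\in\mathbb C^N$ and a real vector $p$ of DC flows. Bus $n$ has generation $g_n\in\mathcal G_n$ and load $d_n\in\mathcal D_n$, where $\mathcal G_n,\mathcal D_n\subset\mathbb R^2$ are nonempty, compact, and convex. The two components are active and reactive power. With $W=vv^{\mathrm H}$, the power balance and the operating limits read

$$
\begin{bmatrix}\operatorname{tr}(P_nW)+h_n^{\mathrm T}p\\ \operatorname{tr}(Q_nW)\end{bmatrix}-g_n+d_n=0,\qquad n\in\mathcal V, \tag{1}
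$$

$$
\operatorname{tr}(F_mW)+c_m^{\mathrm T}p-b_m\le0,\qquad m=1,\dots,M. \tag{2}
$$

The main theorem needs only two properties of these data:

- The matrices $P_n$, $Q_n$, and $F_m$ belong to $\tilde{\mathbb S}$.
- The limits (2) include upper and lower bounds on $p$ and on every $W_{nn}$, and the lower bounds on $W_{nn}$ are positive.

The entries of the matrices matter only for Theorem 2 and are given in Appendix B.

## III. Optimal Power Flow and Locational Marginal Prices

Given convex costs $C_n:\mathcal G_n\to\mathbb R$ and concave benefits $B_n:\mathcal D_n\to\mathbb R$, the welfare is $f=\sum_n\big(B_n(d_n)-C_n(g_n)\big)$. The OPF problem is

$$
\underset{v,\;p,\;g_n\in\mathcal G_n,\;d_n\in\mathcal D_n}{\text{maximize}}\ f\qquad\text{subject to (1), (2), and } W=vv^{\mathrm H}. \tag{3}
$$

The following is assumed throughout.

**Assumption 1.** At least one of these conditions holds:

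- (i) All $B_n$ and $C_n$ are continuous.
- (ii) Problem (3) has a feasible point with $g_n-d_n\in\operatorname{int}(\mathcal G_n-\mathcal D_n)$ for all $n$.

Condition (ii) is part of the strict feasibility assumption of [1], so every instance treated there is covered. Condition (i) holds for the piecewise linear functions that arise from bids and offers. It also admits a bus with a fixed load and no generator, where $\mathcal G_n-\mathcal D_n$ is a single point and (ii) fails.

For multipliers $\lambda_n=(\lambda_n^P,\lambda_n^Q)^{\mathrm T}\in\mathbb R^2$ and $\mu\in\mathbb R^M$, let

$$
\Psi=\sum_n\big(\lambda_n^PP_n+\lambda_n^QQ_n\big)+\sum_m\mu_mF_m,\qquad
\psi=\sum_n\lambda_n^Ph_n+\sum_m\mu_mc_m. \tag{4}
$$

The Lagrangian of (3) is the value at $W=vv^{\mathrm H}$ of

$$
L_0=f+\sum_n\lambda_n^{\mathrm T}(g_n-d_n)-\operatorname{tr}(\Psi W)-\psi^{\mathrm T}p+\mu^{\mathrm T}b. \tag{5}
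$$

Let $q_0(\lambda,\mu)$ be its supremum over $v$, $p$, $g_n\in\mathcal G_n$, and $d_n\in\mathcal D_n$. The dual of the OPF problem, [1, eq. (14)], is

$$
\underset{\lambda,\;\mu\ge0}{\text{minimize}}\ \ q_0(\lambda,\mu). \tag{6}
$$

For $\mu\ge0$, the value $q_0(\lambda,\mu)$ bounds the welfare of every feasible point of (3). If a feasible point attains this bound, both are optimal and the point maximizes the Lagrangian. Its $g_n$ and $d_n$ then maximize profit and surplus at the prices $\lambda_n$. This is the sense in which the $\lambda_n$ are LMPs in [1, Sec. IV].

## IV. Nodal Pricing using SOC Relaxation

### A. Second-Order Cone Relaxation

For $k=(i,j)$, let $S_k=[e_i,e_j]$, so that $S_k^{\mathrm T}WS_k$ is the $2\times2$ block of $W$ on branch $k$. The SOC relaxation [1, eq. (20)] replaces $W=vv^{\mathrm H}$ by the requirement that $W\in\tilde{\mathbb S}$ and that all these blocks are psd. It is *exact* if some optimal $W$ agrees with a matrix $vv^{\mathrm H}$ on the diagonal and on all AC branches.

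Slack variables turn all constraints into equations. Let $\mathcal X$ be the closed convex set of tuples $x=(W,p,g,d,s,Z)$ with $W\in\tilde{\mathbb S}$, $g_n\in\mathcal G_n$, $d_n\in\mathcal D_n$, scalars $s_m\ge0$, and $2\times2$ matrices $Z_k\succeq0$. Let the affine *residual* $r(x)$ collect

- the left-hand sides of (1),
- the left-hand sides of (2), each increased by $s_m$, and
- the matrices $Z_k-S_k^{\mathrm T}WS_k$.

The relaxation is then

$$
\underset{x\in\mathcal X}{\text{maximize}}\ \ f(x)\qquad\text{subject to } r(x)=0. \tag{7}
$$

Its multipliers are $\xi=(\lambda,\mu,\Lambda)$, with Hermitian $2\times2$ matrices $\Lambda_k$. With the Euclidean inner product on vectors and the trace inner product on matrices, its Lagrangian is

$$
L(x,\xi)=f(x)-\langle\xi,r(x)\rangle
=L_0-\mu^{\mathrm T}s-\sum_k\operatorname{tr}\big(\Lambda_k(Z_k-S_k^{\mathrm T}WS_k)\big), \tag{8}
$$

and its dual is

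$$
\underset{\xi}{\text{minimize}}\ \ q(\xi),\qquad q(\xi)=\sup_{x\in\mathcal X}L(x,\xi). \tag{9}
$$

By (5) and (8), $q(\xi)$ is finite exactly if $\Psi=\sum_kS_k\Lambda_kS_k^{\mathrm T}$, $\psi=0$, $\mu\ge0$, and all $\Lambda_k\succeq0$. Its value is then $\mu^{\mathrm T}b$ plus the maximal profits and surpluses. Hence (9) is the problem in [1, eq. (21)]. An optimizer of (9) is understood to have finite value.

Every $v\in\mathbb C^N$ has a *lift* $(W,Z)$, in which $W\in\tilde{\mathbb S}$ agrees with $vv^{\mathrm H}$ on the diagonal and on all AC branches, and $Z_k=S_k^{\mathrm T}vv^{\mathrm H}S_k\succeq0$. At a lift with $s=0$, the function $L$ equals the Lagrangian of (3). Therefore

$$
q_0(\lambda,\mu)\le q(\xi). \tag{10}
$$

### B. Nodal Pricing and Existing Proofs

To obtain LMPs from (7) and (9), two tasks must be completed:

- (a) *Strong duality:* the optimal values of (7) and (9) must be shown to coincide.
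- (b) *Voltage recovery:* an optimal $W$ must be shown to stem from a voltage vector.

For (a), [1] perturbs a strictly feasible operating point into a positive definite matrix and invokes Slater's theorem. Cao, Wang, and Zeng [4] also proceed through strict feasibility. It is classical that boundedness can take the place of such a condition. Lemma 1 proves the required case directly, by one step of the method of multipliers. The underlying fact, that this step is a proximal step on the dual function, is due to Rockafellar [5].

For (b), [1] combines complementary slackness with the rank-nullity theorem to show that the blocks have rank 1, and then applies a rank-1 completion theorem. For the semidefinite relaxation, the same criterion on the dual matrix appears in Bose et al. [6, Lemma 6]. There it rests on the theorem that a psd matrix whose graph is a tree has corank at most 1; see also [7]. Dai [8] recently used the signs of the cone multipliers to certify exactness in the branch flow model.

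A more direct technique for (b) is that of Kim and Kojima [9] and Sojoudi and Lavaei [10]; see also [11, Th. 1]. It keeps the diagonal of $W$ and selects signs or phases so that no constraint deteriorates. This requires the $(i,j)$ entries of all constraint matrices to lie in a half-plane, which fails when the injections are bounded from both sides [11, Sec. III-A]. Lemma 2 borrows the selection of phases but applies it to the single matrix $\Psi$, for which no such condition arises.

## V. Exactness of the SOC Relaxation

### A. Duality Gap and Relaxation Error

Task (a) is settled by observing that a nonzero residual at the maximizer of a penalized Lagrangian would improve the dual solution.

**Lemma 1.** If $\xi^\star$ is an optimizer of (9), then the optimal value of (7) is $q(\xi^\star)$. Under Assumption 1(i), this value is attained.

*Proof.* Every feasible $x$ satisfies $f(x)=L(x,\xi^\star)\le q(\xi^\star)$. For the converse, let $f$ be upper semicontinuous. This covers case (i), and Appendix A reduces case (ii) to it. Consider

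$$
\Phi(x)=L(x,\xi^\star)-\tfrac12\|r(x)\|^2,\qquad x\in\mathcal X .
$$

As $L(x,\xi^\star)\le q(\xi^\star)$, the residual is bounded on every superlevel set of $\Phi$. So is $x$. Indeed, since $s\ge0$, the two-sided limits in (2) bound $p$ and the diagonal of $W$. This bounds in turn the diagonal of each $Z_k$, all of $Z_k\succeq0$, all of $W$, and $s$, while $g$ and $d$ lie in compact sets. Thus $\Phi$ has a maximizer $x^\circ$. Let $r^\circ=r(x^\circ)$.

For $x\in\mathcal X$ and $0<t\le1$, the concavity of $L(\cdot,\xi^\star)$ and an expansion of the square give

$$
0\ge\frac{\Phi\big(x^\circ+t(x-x^\circ)\big)-\Phi(x^\circ)}{t}
\ge L(x,\xi^\star+r^\circ)-L(x^\circ,\xi^\star+r^\circ)-\frac t2\|r(x)-r^\circ\|^2 .
$$

Letting $t\to0$ shows that $x^\circ$ maximizes $L(\cdot,\xi^\star+r^\circ)$. Consequently,

$$
q(\xi^\star)\le q(\xi^\star+r^\circ)=L(x^\circ,\xi^\star)-\|r^\circ\|^2\le q(\xi^\star)-\|r^\circ\|^2 .
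$$

Hence $r^\circ=0$ and $f(x^\circ)=q(\xi^\star)$. ∎

Task (b) is settled by one inequality, which does not require optimality.

**Lemma 2.** For every feasible $x$ in (7) and every $\xi$, there is a $v\in\mathbb C^N$ with $|v_n|^2=W_{nn}>0$ for all $n$ and

$$
\sum_{(i,j)\in\mathcal E}\frac{|\Psi_{ij}|}{|v_i||v_j|}\,\big|W_{ij}-v_iv_j^*\big|^2\;\le\;q(\xi)-f(x). \tag{11}
$$

*Proof.* Set $|v_n|=\sqrt{W_{nn}}$. For $k=(i,j)$, write $u_k=v_iv_j^*$ and $w_k=|\Psi_{ij}|/|u_k|$. On a tree, the phases of all $u_k$ can be prescribed freely, by fixing the phase at one bus and moving outward. Choose them so that $\Psi_{ij}=-w_ku_k$.

Let $x'\in\mathcal X$ arise from $x$ by replacing $(W,Z)$ with the lift of $v$. The last sum in (8) vanishes at both points, and $W-vv^{\mathrm H}$ has zero diagonal. Therefore

$$
\begin{aligned}
q(\xi)-f(x)&\ge L(x',\xi)-L(x,\xi)=\operatorname{tr}\big(\Psi(W-vv^{\mathrm H})\big)\\
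&=\sum_{k=(i,j)}2w_k\operatorname{Re}\big(u_k^*(u_k-W_{ij})\big)\\
&=\sum_{k=(i,j)}w_k\big(|W_{ij}-u_k|^2+|u_k|^2-|W_{ij}|^2\big).
\end{aligned}
$$

Finally, $|u_k|^2-|W_{ij}|^2=\det Z_k\ge0$. ∎

### B. Sufficient Condition for Exactness

For every AC branch $k=(i,j)$, let

$$
\mathcal A_k=\{(\lambda,\mu):\Psi_{ij}=0\}. \tag{12}
$$

In [1], the price profile of a dual optimizer is called *pathological* if $(\lambda^\star,\mu^\star)$ lies in one of these subspaces. The main theorem of [1] now follows from the two lemmas.

**Theorem 1.** Let $x^\star$ and $\xi^\star$ be any optimizers of (7) and (9).

1. For every $k\in\mathcal E$ with $(\lambda^\star,\mu^\star)\notin\mathcal A_k$, the block $S_k^{\mathrm T}W^\star S_k$ has rank 1.
2. If $(\lambda^\star,\mu^\star)\notin\bigcup_k\mathcal A_k$, then $W^\star$ has a rank-1 completion $vv^{\mathrm H}$, so the relaxation is exact. Moreover, $(v,p^\star,g^\star,d^\star)$ solves the OPF problem (3), $(\lambda^\star,\mu^\star)$ solves its dual (6), and the duality gap is zero. Thus the $\lambda_n^\star$ are LMPs.

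*Proof.* Take $v$ from Lemma 2 for the pair $(x^\star,\xi^\star)$. By Lemma 1, the right-hand side of (11) is zero. Hence $W^\star_{ij}=v_iv_j^*$ on every branch with $\Psi_{ij}\ne0$. The block of such a branch is $(S_k^{\mathrm T}v)(S_k^{\mathrm T}v)^{\mathrm H}\ne0$, which proves the first claim.

If this applies to all branches, then $vv^{\mathrm H}$ completes $W^\star$, and $(v,p^\star,g^\star,d^\star)$ is feasible in (3). By (10), its welfare satisfies

$$
f(x^\star)\le q_0(\lambda^\star,\mu^\star)\le q(\xi^\star)=f(x^\star).
$$

It thus attains the dual bound, which proves the second claim. ∎

*Remark.* Inequality (11) also applies to approximate solutions. If a primal and dual feasible pair has duality gap $\varepsilon$, then $|W_{ij}-v_iv_j^*|^2\le\varepsilon\,|v_i||v_j|/|\Psi_{ij}|$ on every branch with $\Psi_{ij}\neq0$.

### C. Relation of Exactness and Locational Marginal Prices

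The hypothesis of Theorem 1 can be guaranteed by the prices alone. Let $y_k$ be the series admittance of branch $k$. In the model of [1], [2], it satisfies $\operatorname{Re}y_k>0$ and $\operatorname{Im}y_k\le0$.

**Theorem 2.** Consider the electrical model of [1], [2], as recalled in Appendix B. Let $k=(i,j)$ and $\mu\ge0$. If

$$
(\lambda_i^P+\lambda_j^P)\operatorname{Re}y_k-(\lambda_i^Q+\lambda_j^Q)\operatorname{Im}y_k>0, \tag{13}
$$

then $(\lambda,\mu)\notin\mathcal A_k$.

*Proof.* See Appendix B. ∎

Condition (13) holds if $\lambda_i,\lambda_j\ge0$ and $\lambda_i^P+\lambda_j^P>0$, which is the hypothesis of [1, Th. 8]. It also tolerates some negative prices. Furthermore, Theorem 2 shows that the real-linear map $(\lambda,\mu)\mapsto\Psi_{ij}\in\mathbb C$ is nonzero. Its kernel $\mathcal A_k$ therefore has codimension 1 or 2, which is [1, Th. 6]. Combining Theorems 1 and 2 gives [1, Cor. 3].

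**Corollary 1.** Let $x^\star$ and $\xi^\star$ be optimizers of (7) and (9). If all active power prices in $\lambda^\star$ are positive and all reactive power prices are nonnegative, then all blocks of $W^\star$ have rank 1, the relaxation is exact, and the $\lambda^\star_n$ are LMPs.

## VI. Conclusion

This paper derived the exactness theorem of Hotz and Utschick from the inequality (11). When the voltage angles are taken from the dual variables, the duality gap bounds the squared relaxation errors, with weights that vanish only for pathological price profiles. The rank of the blocks and the completion of the matrix are thereby obtained in one step. For continuous cost and benefit functions, the only existence result used is that a continuous function attains its maximum on a compact set, and strict feasibility is not required.

## Appendix A: Proof of Lemma 1 under Assumption 1(ii)

This appendix is needed only for costs or benefits that are discontinuous on the boundary of their domain, which [1] does not explicitly exclude. It uses three standard facts from [12]:

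- The upper semicontinuous hull of a proper concave function is proper and concave, and agrees with the function on the relative interior of its domain [12, Th. 7.4].
- For convex sets, $\operatorname{ri}(\mathcal G-\mathcal D)=\operatorname{ri}\mathcal G-\operatorname{ri}\mathcal D$ [12, Cor. 6.6.2].
- A segment from a relative interior point of a convex set to another point of the set lies in the relative interior, except possibly for that other point [12, Th. 6.1].

Let $\bar f$ be the upper semicontinuous hull of $f$ on $\mathcal K=\prod_n(\mathcal G_n\times\mathcal D_n)$. As $r$ is continuous, replacing $f$ by $\bar f$ does not change the supremum $q$. The argument in Section V-A thus yields a feasible $x^\circ$ with $\bar f(x^\circ)=q(\xi^\star)$.

By (ii) and the second fact, (7) has a feasible point $x_1$ with $(g,d)\in\operatorname{ri}\mathcal K$. For $0<t\le1$, the point $x_t=(1-t)x^\circ+tx_1$ is feasible and also has $(g,d)\in\operatorname{ri}\mathcal K$. Hence

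$$
f(x_t)=\bar f(x_t)\ge(1-t)\,q(\xi^\star)+t f(x_1).
$$

Letting $t\to0$ shows that the optimal value of (7) is at least $q(\xi^\star)$. ∎

## Appendix B: Proof of Theorem 2

The idea of confining all contributions to $\Psi_{ij}$ to a half-plane is that of [1], [2]. Here it is carried out directly from the model in [2, Secs. II and III].

Fix $k=(i,j)$ and drop the index $k$. The branch has series admittance $y$, shunt admittances $\hat y,\check y$, and nonzero voltage ratios $\hat\rho,\check\rho$. With $\rho=\hat\rho^*\check\rho$, the currents entering it at buses $i$ and $j$ are

$$
\hat I=|\hat\rho|^2(y+\hat y)v_i-\rho y v_j,\qquad
\check I=|\check\rho|^2(y+\check y)v_j-\rho^*y v_i .
$$

The quadratic forms of $P_n$ and $Q_n$ are the real and imaginary parts of $v_nI_n^*$. Here $I_n$ is the sum of the currents entering the AC branches at bus $n$ and a shunt current proportional to $v_n$.

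Five of the limits (2) involve $z=v_i^*v_j$. Two are upper bounds on $|\hat I|^2$ and $|\check I|^2$. The other three have the form $2\operatorname{Re}\big((F_m)_{ij}z\big)\le0$ and together confine $\arg z$ to an interval $[\underline\delta,\overline\delta]\subset(-\pi/2,\pi/2)$. The model requires

$$
|\hat y|\le|y|,\qquad|\check y|\le|y|,\qquad-\arg\rho\in[\underline\delta,\overline\delta]. \tag{14}
$$

For a Hermitian matrix $A$, let $\ell(A)=-\operatorname{Re}(A_{ij}/\rho)$. The entry $A_{ij}$ is the coefficient of $v_i^*v_j$ in $v^{\mathrm H}Av$, so it can be read off as follows.

| Matrix $A$ | $-A_{ij}/\rho$ | $\ell(A)$ |
|---|---|---|
| $P_i$ and $P_j$ | $y/2$ and $y^*/2$ | $\tfrac12\operatorname{Re}y$ |
| $Q_i$ and $Q_j$ | $\mathrm iy/2$ and $(\mathrm iy)^*/2$ | $-\tfrac12\operatorname{Im}y$ |
| limit on $\hat I$ | $\lvert\hat\rho\rvert^2(\lvert y\rvert^2+\hat y^*y)$ | $\ge0$ by (14) |
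| limit on $\check I$ | $\lvert\check\rho\rvert^2(\lvert y\rvert^2+y^*\check y)$ | $\ge0$ by (14) |

The three angle limits also have $\ell(F_m)\ge0$, because $z=1/\rho$ satisfies them by (14). All other matrices in (4) have a zero $(i,j)$ entry. Since $\mu\ge0$,

$$
2\ell(\Psi)\ge(\lambda_i^P+\lambda_j^P)\operatorname{Re}y-(\lambda_i^Q+\lambda_j^Q)\operatorname{Im}y>0,
$$

and hence $\Psi_{ij}\ne0$. ∎
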